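# Higher-Order Adaptive Velocity Fields: A Sharp Degree Threshold for Random Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive velocity fields reduce the variance of pathwise gradient estimators by adding null solutions of the transport equation. For the multivariate Normal distribution they were introduced with linear null solutions, and higher orders were left open. We determine what polynomial null solutions of any fixed degree $k$ can achieve as the dimension grows. We treat derivatives with respect to off-diagonal Cholesky entries, and random test functions whose Hermite components are independent isotropic Gaussians with fixed weights. If the lowest and highest Hermite degrees are $p$ and $P\ge3$, the least variance vanishes relative to the reparameterization trick if and only if $k\ge p+P-1$. For $p\ge3$ we compute the limiting variance ratio exactly. For a pure cubic it equals $1/2$ at degrees 1 and 2, equals $7/38$ at degrees 3 and 4, and vanishes from degree 5 on.

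## 1 Introduction

Variational inference relies on Monte Carlo estimates of the gradient of an expectation $\mathcal L=\mathbb E_{q_\theta(z)}[f(z)]$, $z\in\mathbb R^D$. If a sufficiently regular velocity field $v$ solves the transport equation

$$\partial_\theta q_\theta+\nabla\cdot(q_\theta v)=0,\tag{1}$$

then $\nabla f\cdot v$ is an unbiased estimator of $\partial_\theta\mathcal L$ [2]. Two solutions differ by a *null solution*, that is, a field $w$ with $\nabla\cdot(q_\theta w)=0$.

Jankowiak and Karaletsos [1] proposed adapting the null solution to $f$. For the Cholesky factor of a Normal distribution they used linear null solutions, which are infinitesimal rotations, and they suggested higher orders as future work. Rotations are extremely effective for a generic quadratic $f$ (see Sec. 3). Each of the three test functions in their synthetic experiment depends on a single linear or quadratic form.

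We ask how far the method can be taken beyond that case. A null solution of degree $k$ has on the order of $D^{k+1}$ coefficients. We let these be arbitrarily large and depend on $f$ in any way, so our lower bounds apply to every parameterization and every rule for fitting the coefficients. We consider off-diagonal Cholesky entries and the random test functions of Sec. 2.3, whose Hermite degrees range from $p$ to $P$. The degree $k$ is fixed and $D\to\infty$.

We obtain two main results. The first is a sharp threshold. For $P\ge3$, fields of degree below $p+P-1$ improve on the reparameterization trick (RT) by at most a constant factor, while an explicit field of degree $p+P-1$ gains a factor of order $D$. The second is an exact formula for the limiting variance when $p\ge3$. This case matters because the linear and quadratic components of the test function vanish at an optimum of the evidence lower bound (ELBO). For $p=P=3$ the formula gives:

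| Degree of the velocity field | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Least variance relative to RT | $1/2$ | $1/2$ | $7/38$ | $7/38$ | $0$ |

The value $1/2$ is already attained by a field that does not depend on $f$. In this setting, adapting linear or quadratic null solutions gains nothing over that field in the limit.

Sec. 2 sets up the problem. Sec. 3 establishes the threshold and Sec. 4 the exact variance. Sec. 5 reviews related work and Sec. 6 discusses limitations. The longer proofs are in the supplementary materials.

## 2 Background

### 2.1 Cholesky derivatives

Let $q_\theta=\mathcal N(\mu,LL^{\mathsf T})$ with $L$ lower triangular, and fix $i>j$. In whitened coordinates $\tilde z=L^{-1}(z-\mu)$, the score of $L_{ij}$ is $(\xi\cdot\tilde z)\tilde z_j$, where $\xi=L^{-1}e_i$ is orthogonal to $e_j$. Whitening, rotating and dividing by $|\xi|$ preserve the degrees of fields and the ratios of variances. For every $L$ we may therefore take $q=\mathcal N(0,I_D)$ and write Eqn. 1 as

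$$\delta v=z_1z_2,\qquad\text{where}\quad \delta v=\sum_i\delta_iv_i,\quad \delta_i=z_i-\partial_i .\tag{2}$$

Here $\delta_i$ is the adjoint of $\partial_i$ in $L^2(q)$. The RT field is $z_2e_1$. The *symmetric field* is $(z_2e_1+z_1e_2)/2$, which for $L=I$ is the optimal transport field of [2]. For $k\ge1$ define

$$V_k(f)=\min\{\operatorname{Var}_q(\nabla f\cdot v):\ v\text{ polynomial},\ \deg v\le k,\ \delta v=z_1z_2\},$$

and let $V_{\rm RT}(f)=\operatorname{Var}_q(z_2\partial_1f)$.

### 2.2 Hermite expansions and null solutions

Let $H_j$ be the span of the Hermite polynomials $\mathrm{He}_\alpha$ with $|\alpha|=j$, and let $H_j=\{0\}$ for $j<0$. We write $\|\cdot\|$ for the $L^2(q)$ norm of a function, field or tensor. For $F\in H_j$ we have $\|F\|^2=|\nabla^jF|^2/j!$, where $|\cdot|$ is the Frobenius norm. On polynomials of bounded degree, $\nabla$ and $\delta$ are bounded uniformly in $D$.

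The Wick product is defined by $\mathrm{He}_\alpha\diamond\mathrm{He}_\beta=\mathrm{He}_{\alpha+\beta}$. It obeys the Leibniz rule, and $\delta_iF=z_i\diamond F$. The product formula [3] states that

$$FG=\sum_{r\ge0}\frac1{r!}\sum_{I\in[D]^r}\partial_IF\diamond\partial_IG.\tag{3}$$

Let $\delta$ act on an alternating tensor through its first index, so that $\delta\delta=0$. On alternating $r$-tensors with entries in $H_j$, Cartan's formula reads $\delta d+d\delta=j+r$, where $d$ is the exterior derivative. Hence, for $r\ge1$,

$$\delta\omega=0\quad\Longrightarrow\quad\omega=\delta\eta\ \text{ with }\ \eta=\frac{d\omega}{j+r},\quad\|\eta\|\le C\|\omega\|.\tag{4}$$

In particular, the polynomial null solutions are exactly the fields $\delta\omega$ with $\omega$ an antisymmetric matrix of polynomials. Those of [1] have constant $\omega$.

### 2.3 Random test functions

A *spectrum* is a probability vector $(c_m)_{m\ge1}$ with all moments finite. Let $p$ and $P\le\infty$ be the minimum and supremum of its support. In whitened coordinates, set

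$$f=\sum_mf_m,\qquad f_m=\sum_{|\alpha|=m}\frac{T_\alpha}{\alpha!}\mathrm{He}_\alpha,\qquad T_\alpha\sim\mathcal N(0,\alpha!\,\sigma_m^2),\qquad\sigma_m^2=\frac{c_m}{\binom{D+m-1}{m-1}},\tag{5}$$

with the $T_\alpha$ independent. Thus $f_m$ is an isotropic Gaussian vector in $H_m$ with $\mathbb E_f\|\partial_if_m\|^2=c_m$. The law of $f$ is rotation invariant. Almost surely $f$ lies in every $L^2(q)$ Sobolev space, so all our estimators are unbiased and have finite variance. With this normalization $\mathbb E_fV_{\rm RT}\to1$, and $V_{\rm RT}\to1$ in $L^1$ if $p\ge2$ (Sec. B.2).

For a posterior $\pi$, the test function of the ELBO is $f=\log\pi-\log q$, with $\theta$ held fixed inside $f$ [4]. At a stationary point it is orthogonal to the scores, which span $H_1\oplus H_2$. In the large-sample regime the leading remaining term is cubic [5]. This motivates the cases $p\ge3$ and $p=P=3$.

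Throughout, $k$ and the spectrum are fixed. Constants may depend on them, but not on $D$. "With high probability" (w.h.p.) means with probability tending to one as $D\to\infty$. We write $\|X\|_*=(\mathbb E_f\|X\|^2)^{1/2}$.

## 3 The Degree Threshold

**Theorem 1.** *Let $f$ be given by Eqn. 5 with $3\le P\le\infty$.*

*(a) If $k\le p+P-2$, then $V_k(f)\ge1/C$ w.h.p. When $P=\infty$ this covers every $k$.*

*(b) If $k\ge p+P-1$, then $\mathbb E_fV_k(f)=O(1/D)$.*

The hypothesis $P\ge3$ cannot be dropped. Let $f=\frac12z^{\mathsf T}Qz+\text{const}$ and $v=(S+A)z$, where $Sz$ is the symmetric field and $A$ is antisymmetric. In an eigenbasis of $Q$, the coefficient of $z_iz_j$ in the estimator is $(\lambda_i+\lambda_j)S_{ij}+(\lambda_i-\lambda_j)A_{ij}$ for $i<j$. If the eigenvalues are distinct, $A$ can cancel all of these, leaving $V_1=2\sum_i\lambda_i^2S_{ii}^2$. For $p=P=2$ this has expectation $2/(D+2)$.

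### 3.1 An explicit null solution

In high dimension $\nabla f\cdot\nabla f_p$ is close to the constant $c_pD$. We can use this to turn a prescribed polynomial into a control variate. For a polynomial field $u$ define

$$W[u]=\delta\omega,\qquad\omega_{li}=\frac{u_l\,\partial_if_p-u_i\,\partial_lf_p}{c_pD}.$$

This is a null solution of degree at most $\deg u+p$.

**Lemma 2.** *Let $P<\infty$. Suppose that $u$ is a polynomial of bounded degree in $(T,z)$ and that $\|u\|_*+\|\nabla f\cdot u\|_*=O(1)$. Then*

$$\|W[u]\|_*+\|\nabla f\cdot W[u]-\delta u\|_*=O(D^{-1/2}).$$

*Proof of Theorem 1(b).* Take $u=(\partial_1f)e_2$. Then $\nabla f\cdot u=\partial_1f\,\partial_2f$, so the lemma applies by hypercontractivity (Sec. B.2). Also $\delta u=z_2\partial_1f-\partial_1\partial_2f$. By symmetry between coordinates,

$$\|\partial_1\partial_2f\|_*^2\le\frac1{D-1}\sum_m(m-1)c_m.\tag{6}$$

The field $v=z_2e_1-W[u]$ therefore solves Eqn. 2, has degree at most $p+P-1$, and satisfies $\|\nabla f\cdot v\|_*=O(D^{-1/2})$. ∎

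### 3.2 Large null solutions do not help

The obstacle to a lower bound is that $\nabla f\cdot w$ can be small when $w$ is very large. Indeed, let $\omega$ be antisymmetric with $\delta\omega=0$, and put

$$\kappa[\omega]_i=\sum_l(\partial_lf)\,\omega_{li}.\tag{7}$$

Antisymmetry gives $\nabla f\cdot\kappa[\omega]=0$. Since the Hessian of $f$ is symmetric, we also have $\delta\kappa[\omega]=0$. Below the threshold, these fields turn out to be the only source of degeneracy.

**Proposition 3.** *Let $3\le P\le\infty$ and $k\le p+P-2$. W.h.p., for every solution $v$ of Eqn. 2 of degree at most $k$, there is another such solution $v'$ with*

$$\nabla f\cdot v'=\nabla f\cdot v\qquad\text{and}\qquad\|v'\|^2\le C\operatorname{Var}_q(\nabla f\cdot v).$$

Theorem 1(a) follows because $1=\|\delta v'\|\le C\|v'\|$. Lemma 2 and Proposition 3 are proved in Sec. B.

## 4 The Exact Variance

In this section $p\ge3$. We reduce the limit of $V_k$ to a least-squares problem with finitely many unknowns, in which $D$ does not appear.

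### 4.1 A transport equation on forests

A *forest* $t$ is an ordered pair of finite plane rooted trees in which every internal node has $m-1$ children for some $m$ with $c_m>0$. Its weight $c(t)$ is the product of these $c_m$ over the internal nodes. We use the following notation.

- $|t|$ is the number of leaves. A childless root counts as a leaf, and $\circ$ is the forest of two childless roots.
- A *twig* is an internal node whose children are all leaves. Deleting the children of a twig $x$ gives $t-x$.
- Giving a leaf $x$ exactly $m-1$ children produces $t+_mx$, and $x'$ denotes one of these children.

We consider functions $\varphi(t)$ of a forest, and functions $b(t,\ell)$ of a forest with a marked leaf $\ell$. All functions are required to be invariant under reordering of children. Their squared norms are $\sum_tc(t)\varphi(t)^2$ and $\sum_{t,\ell}c(t)b(t,\ell)^2$. Define

$$(\delta b)(t)=\sum_\ell b(t,\ell),$$

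$$(Mb)(t)=\sum_{\text{twigs }x}b(t-x,x)+\sum_{\text{leaves }x}\sum_m(m-1)c_m\,b(t+_mx,x').$$

Here $b$ plays the role of $v$, and $Mb$ that of $\nabla f\cdot v$.

**Theorem 4.** *Let $f$ be given by Eqn. 5 with $3\le p\le P\le\infty$. For every $k\ge1$, $V_k(f)$ converges in $L^1$ to*

$$\Lambda_k=\min\Big\{\sum_{|t|>k-p+1}c(t)\,(Mb)(t)^2\ :\ \delta b=\mathbf 1_{\circ},\ \ b(t,\cdot)=0\text{ for }|t|>k+1\Big\}.\tag{8}$$

The proof is in Sec. C. Small forests are absent from the objective because Lemma 2 cancels them. Since the convergence is in $L^1$, the ratio of the optimal to the RT variance, each summed over all off-diagonal entries of $L$, also tends to $\Lambda_k$ in probability.

### 4.2 Closed forms

**Corollary 5.** *(a) For every spectrum with $p\ge3$,*

$$\frac12\sum_{m>k-p+3}c_m\ \le\ \Lambda_k\ \le\ \frac12\sum_{m>k-p+1}c_m.$$

*In particular $\Lambda_k=1/2$ for $k\le2p-4$, and the symmetric field is then asymptotically optimal.*

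*(b) If $p=P\ge3$, then*

$$\Lambda_k=\begin{cases}\dfrac12,&k\le2p-4,\\[2mm]\dfrac12\cdot\dfrac{3p-2}{p(p-1)^2+3p-2},&k\in\{2p-3,\,2p-2\},\\[2mm]0,&k\ge2p-1.\end{cases}$$

*Proof.* (a) For each $m$ in the support, two forests have a single internal node and $m$ leaves. Each has weight $c_m$. Taking $b=1/2$ on $\circ$ and zero elsewhere gives the upper bound.

Giving children to a leaf of one of these two forests produces at least $m+p-2$ leaves. This exceeds $k+1$ when $m>k-p+3$. In that case $Mb$ takes the values $b(\circ,1)$ and $b(\circ,2)$ on the two forests. These values sum to one, so they contribute at least $c_m/2$.

The symmetric field corresponds to the $b$ used for the upper bound. Its expected variance is at most $1/2+o(1)$ by Eqn. 10 and Lemmas 10 and 11.

(b) Only the middle case remains. Put $n=p-1$. A forest with $j$ internal nodes has $2+j(n-1)$ leaves, so $b$ vanishes for $j\ge4$. Since $M$ reverses the parity of $j$, we may take $b=0$ for odd $j$.

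By convexity we may also take $b$ symmetric under exchanging the two trees. The constraint then forces $b=1/2$ on $\circ$, and $b=0$ when each tree has one internal node.

What remains is a chain of two internal nodes beside a childless root. Give $b$ the value $b_1/2$ on the $n$ deeper leaves, $b_2/2$ on the $n-1$ shallower leaves, and $b_3/2$ on the childless root. The constraint is $nb_1+(n-1)b_2+b_3=0$. Up to exchanging the trees, $Mb$ is supported on four shapes:

| Internal nodes | Number of plane forests | Value of $2Mb$ |
|---|---|---|
| a single node | $1$ | $1+n^2b_1$ |
| a chain of three | $n^2$ | $b_1$ |
| a root with two twigs | $\binom n2$ | $2b_2$ |
| a chain of two, and one node in the other tree | $n$ | $b_3$ |

The objective is therefore

$$\tfrac12\big[(1+n^2b_1)^2+n^2b_1^2+2n(n-1)b_2^2+nb_3^2\big].$$

For fixed $b_1$, the constrained minimum of the last two terms is $2n^3b_1^2/(n+1)$. Minimizing over $b_1$ gives $\frac12(3n+1)/(n^2(n+1)+3n+1)$. ∎

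### 4.3 A log-concave example

The separation between degrees 2 and 5 also occurs for a proper, well-conditioned posterior. The proof is in Sec. C.3.

**Corollary 6.** *For every $\epsilon\in(0,1/2)$ and all large $D$, there is a smooth density $\pi$ with $(1-\epsilon)I\preceq-\nabla^2\log\pi\preceq(1+\epsilon)I$ such that $q=\mathcal N(0,I)$ maximizes the ELBO among Normal distributions and $f=\log\pi-\log q$ satisfies*

$$\sum V_2\ge\big(\tfrac12-\epsilon\big)\sum V_{\rm RT},\qquad\sum V_5\le\epsilon\sum V_{\rm RT}.$$

*The sums run over the off-diagonal entries of $L$.*

## 5 Related Work

The closest work is [1], which introduced adaptive null solutions and evaluated the linear ones empirically, and [2], which selects a single field by optimal transport. The non-uniqueness of the velocity field is also discussed in [6]. We know of no earlier result that determines the best variance over polynomial null solutions of a given degree in high dimension.

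Several authors subtract explicit polynomial control variates from the RT estimator [7, 8, 9]. The "polynomial velocity field" of [10] also amounts to a polynomial surrogate for $f$, and it is not required to solve Eqn. 1. Estimators that use the Hessian are analyzed in [11]. All of these lie outside the class that we bound. Polynomial Gaussian null fields tangent to the level sets of quadratic forms appear in [12], in a study of identifiability.

Our proofs borrow several ideas. The expansion in injectively labeled trees, and the counting argument that discards other diagrams, are adapted from the analysis of iterative algorithms on random matrices [13, 14]. Eqn. 9 is a known identity for the Bombieri inner product [15]. Sums of Kronecker products like those in Lemma 8 are bounded by decoupling in [16]. Lemma 9 is a quantitative, bounded-degree analogue of the de Rham–Saito division lemma [17]. Its constant does not depend on $D$, which is what allows a calculation with trees to bound every polynomial field.

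## 6 Discussion

For the test functions considered here, higher-order null solutions can gain a factor of order $D$, but only from degree $p+P-1$ on. For a pure cubic, the immediate extension of [1] to quadratic fields has no asymptotic benefit, and the full gain requires quintic fields.

Our lower bounds concern isotropic random test functions and the perturbations of Corollary 6. Structured models may allow larger gains at low degree. The field of Sec. 3.1 shows that the threshold is sharp, but we do not propose it as a practical method. It needs $f_p$ and second derivatives, and with second derivatives Price's estimator $\partial_1\partial_2f$ already has variance $O(1/D)$ by Eqn. 6. We have not treated diagonal entries of $L$, degrees growing with $D$, or the exact limit for $p\le2$.

---

## A Supplementary Materials: Overview

Sec. B proves Lemma 2 and Proposition 3. Sec. C proves Theorem 4 and Corollary 6. Neither Lemma 2 nor Proposition 3 uses the normalization $\sum_mc_m=1$, so both also apply to partial sums of $f$.

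## B The Degree Threshold

### B.1 Operator bounds

By Eqn. 3, $\nabla f_m\cdot v=\sum_{r=0}^{m-1}A_{m,r}v$, where

$$A_{m,r}v=\frac1{r!}\sum_i\sum_{I\in[D]^r}\partial_I\partial_if_m\diamond\partial_Iv_i.$$

This operator maps $H_j^D$ to $H_{j+m-1-2r}$, and it vanishes there if $r>j$.

**Lemma 7.** *For fixed $m$ and $j$ and for $r\le m-2$, the norm of $A_{m,r}$ on $H_j^D$ is at most $C$ w.h.p., and each of its moments is $O(1)$.*

*Proof.* The tensor $T=\nabla^mf_m$ has the law of $\sigma_m(m!)^{-1/2}\sum_\rho G^\rho$, where $G$ has i.i.d. standard Normal entries and $\rho$ runs over permutations of its indices. An i.i.d. standard Normal $d_1\times d_2$ matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+s$, except with probability $e^{-s^2/2}$ [18]. Since $\sigma_m^2=O(D^{1-m})$, every flattening of $T$ with at least one index on each side satisfies the stated bounds.

Up to a constant, the coefficient tensor of $A_{m,r}v$ is obtained by applying such a flattening to $r+1$ indices of the coefficient tensor of $v$, and then symmetrizing. ∎

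### B.2 Proof of Lemma 2, and the RT variance

Since $\omega$ is antisymmetric and the Hessian of $f$ is symmetric,

$$\nabla f\cdot W[u]=\sum_l\delta_l\Big(\sum_i\omega_{li}\,\partial_if\Big).$$

Hence

$$\nabla f\cdot W[u]-\delta u=\frac1{c_pD}\,\delta\Big[(\nabla f\cdot\nabla f_p-c_pD)\,u-(\nabla f\cdot u)\nabla f_p\Big].$$

For polynomials of bounded degree in Gaussian variables, including vector-valued ones, the $L^4$ norm is at most a dimension-free constant times the $L^2$ norm (hypercontractivity [3]). Thus $\|XY\|_*\le C\|X\|_*\|Y\|_*$ for all the factors here. Because $\|\nabla f_p\|_*=O(\sqrt D)$, both claims follow once we show that

$$\|\nabla f\cdot\nabla f_p-c_pD\|_*=O(\sqrt D).$$

The terms $A_{m,r}\nabla f_p$ with $r\le m-2$ are $O(\sqrt D)$ by Lemma 7. A term with $r=m-1$ is nonzero only if $m=p$, and it then equals the constant $\|\nabla f_p\|^2$. This is a scaled chi-squared variable with mean $c_pD$ and variance $2(c_pD)^2/\dim H_p=O(D)$. ∎

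For the RT variance, write $z_2\partial_1f=\delta_2\partial_1f+\partial_2\partial_1f$. The first term has mean zero and squared norm $\|\partial_1f\|^2+\|\partial_2\partial_1f\|^2$. By Eqn. 6, $V_{\rm RT}-\|\partial_1f\|^2\to0$ in $L^1$. For each $m\ge2$, the law of large numbers gives $\|\partial_1f_m\|^2\to c_m$ in $L^1$. This proves the claims in Sec. 2.3.

### B.3 A dimension-free division lemma

Let $3\le P<\infty$, $n=P-1$ and $g=\nabla f_P$. On alternating tensors define

$$(\iota\omega)_{i\cdots}=\sum_lg_l\diamond\omega_{li\cdots}.$$

Wick multiplications commute, so $\iota\iota=0$ and $\iota\delta=-\delta\iota$. On fields $\iota=A_{P,0}$, and on matrices it acts column by column. It is therefore bounded w.h.p. on both.

**Lemma 8.** *W.h.p. the following holds for all $j\le k$. If $y\in H_j^D$ is orthogonal to $\iota\omega$ for every antisymmetric $\omega$ with entries in $H_{j-n}$, then $\|\iota y\|^2\ge\frac12c_P\|y\|^2$.*

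*Proof.* Let $F^\dagger$ be the adjoint of Wick multiplication by $F$, so that $\mathrm{He}_\alpha^\dagger=\partial^\alpha$. Applying the Leibniz rule to $g_l^\dagger(g_i\diamond y_i)$ gives

$$\|\iota y\|^2=\sum_{s=0}^n\frac1{s!}\sum_{I\in[D]^s}\sum_{i,l}\big\langle(\partial_Ig_l)^\dagger y_i,\ (\partial_Ig_i)^\dagger y_l\big\rangle.\tag{9}$$

The hypothesis says that $g_l^\dagger y_i=g_i^\dagger y_l$, so the term $s=0$ is nonnegative. For $s\ge1$, put $r=n-s$ and $T=\nabla^Pf_P$. The corresponding term is

$$\frac1{s!\,r!^2}\sum_{i,l}\sum_{J,K\in[D]^r}B_{iJ,lK}\langle\partial_Jy_i,\partial_Ky_l\rangle,\qquad B_{iJ,lK}=\sum_{I\in[D]^s}T_{iIK}T_{lIJ}.$$

Since $\sum_{i,J}\|\partial_Jy_i\|^2\le C\|y\|^2$, it suffices to bound the matrices $B$ from below.

*The mean of $B$.* If $r=0$, then $B/n!$ is the Gram matrix of the $g_i$, and its mean is $c_PI$.

Let $r\ge1$. The covariance of two entries of $T$ is $\sigma_P^2$ times a sum, over bijections between their index positions, of products of Kronecker deltas. After summing over $I$, each bijection contributes a coefficient in $[0,\sigma_P^2D^s]$ times a 0–1 matrix that matches the indices $(i,K)$ with the indices $(l,J)$. This matrix has norm $1$ if $i$ is matched with $l$, and norm $D$ otherwise. Thus $\|\mathbb EB\|_{\rm op}=O(D^{1-r})$, which is $o(1)$ for $r\ge2$.

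For $r=1$, the two possible matrices are $\mathbf 1_{i=l}\mathbf 1_{J=K}$ and $\mathbf 1_{i=J}\mathbf 1_{l=K}$. Both are positive semidefinite, so $\mathbb EB\succeq0$.

*The fluctuation of $B$.* Write $B=B(T,T)$ as a bilinear expression, and let $T'$ be an independent copy of $T$. Jensen's inequality and the rotation $(T\pm T')/\sqrt2$ give

$$\mathbb E\|B-\mathbb EB\|_{\rm op}\le\mathbb E\|B(T,T)-B(T',T')\|_{\rm op}\le2\,\mathbb E\|B(T,T')\|_{\rm op}.$$

By the representation in Lemma 7, the right side is at most $C\sigma_P\mathbb E\|X\|_{\rm op}$ with $X=\sum_IT_I\otimes G_I$. Here $T_I=(T_{iIK})_{i,K}$, and the $G_I$ are independent $D^r\times D$ standard Normal matrices. Conditionally on $T$,

$$\mathbb EXX^{\mathsf T}=D\sum_IT_IT_I^{\mathsf T}\otimes\mathrm{Id},\qquad\mathbb EX^{\mathsf T}X=D^r\sum_IT_I^{\mathsf T}T_I\otimes\mathrm{Id}.$$

Both have expected norm $O(D^{\max(1,r)})=O(D^{n-1})$. This uses the flattening bounds, together with $\mathbb E|T|^2=O(D)$ when $r=0$.

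A centered Gaussian $d_1\times d_2$ matrix satisfies $\mathbb E\|X\|_{\rm op}\le\sqrt{2\lambda\log(d_1+d_2)}$, where $\lambda$ is the larger of the norms of $\mathbb EXX^{\mathsf T}$ and $\mathbb EX^{\mathsf T}X$ [19, Thm. 4.1.1]. As $\sigma_P^2=O(D^{-n})$, we obtain

$$\mathbb E\|B-\mathbb EB\|_{\rm op}=O\big(\sqrt{\log D/D}\big).$$

Eqn. 9 now gives $\|\iota y\|^2\ge(c_P-o(1))\|y\|^2$ w.h.p., uniformly in $y$. ∎

The next lemma makes this estimate compatible with the null equation.

**Lemma 9.** *W.h.p., for $1\le j\le k$ and every $w\in H_j^D$ with $\delta w=0$, there is an antisymmetric $\omega$ with entries in $H_{j-n}$ such that*

$$\delta\omega=0\qquad\text{and}\qquad\|w-\iota\omega\|\le C\|\iota w\|.$$

*Proof.* We use induction on $j$. Orthogonal projection and Lemma 8 give $w=\iota\omega_0+y$ with $\|y\|\le C\|\iota w\|$. If $j<n$, then $\omega_0=0$ and we are done.

Otherwise $w'=\delta\omega_0$ is a null field of degree $j-n+1<j$, and

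$$\iota w'=-\delta\iota\omega_0=\delta y.$$

By induction, $w'=\iota\omega'+y'$ with $\delta\omega'=0$ and $\|y'\|\le C\|y\|$. Applying $\delta$ shows that $\delta y'=0$. By Eqn. 4 we can write $\omega'=\delta\eta$ and $y'=\delta\omega''$, with $\|\omega''\|\le C\|y'\|$.

Put $\omega=\omega_0+\iota\eta-\omega''$. Then $\delta\omega=w'-\iota\omega'-y'=0$. Also $w-\iota\omega=y+\iota\omega''$, which has norm at most $C\|\iota w\|$. ∎

### B.4 Proof of Proposition 3

Write $v=\sum_jv_j$ with $v_j\in H_j^D$. Eqn. 2 forces $v_0=0$ and $\delta v_j=0$ for $j\ge2$. Let $S^2=\operatorname{Var}_q(\nabla f\cdot v)$.

**Finite $P$.** We treat $j=k,k-1,\dots,1$ in turn. Suppose that $\|v_{j'}\|\le CS$ for all $j'>j$. The component of $\nabla f\cdot v$ in $H_{j+P-1}$ has norm at most $S$. It is the sum of the terms $A_{m,r}v_{j'}$ with

$$j'=j+(P-m)+2r.$$

One of these terms is $\iota v_j$, and all the others have $j'>j$. None has $r=m-1$, because that would require

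$$j'=j+P+m-2\ge p+P-1>k.$$

Lemma 7 therefore gives $\|\iota v_j\|\le CS$.

If $j\ge2$, take $\omega$ from Lemma 9 applied to $v_j$, and subtract from $v$ the field $\kappa[\omega]$ of Eqn. 7. This preserves $\delta v$ and $\nabla f\cdot v$. The field $\kappa[\omega]$ has degree at most $j$, and its component in $H_j^D$ is $\iota\omega$. So the higher components of $v$ are unchanged, and now $\|v_j\|\le CS$.

If $j=1$, then $j<n$, and Lemma 8 gives $\|v_1\|\le CS$ directly. The resulting field is $v'$. Note that $v'=v$ whenever $k<P-1$.

**Infinite $P$.** Fix $m_0\ge4k+5$ with $c_{m_0}>0$. Let $\Pi$ be the projection onto Hermite degrees between $m_0-1-k$ and $m_0-1+k$. Then

$$\Pi(\nabla f\cdot v)=\sum_{|m-m_0|\le2k}\Pi(\nabla f_m\cdot v),$$

and $\Pi$ leaves the term $m=m_0$ unchanged.

Consider the inner product of two terms with $m\ne m'$. By Eqn. 3, it is a fixed linear combination of full contractions of $\nabla^mf_m$, $\nabla^{m'}f_{m'}$ and two coefficient tensors of $v$. No tensor is contracted with itself. The two tensors of $v$ have at most $2k+2$ indices in total, while $m\ge2k+5$. The first two tensors therefore share $s\ge3$ indices.

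By independence, their contraction has expected squared Frobenius norm

$$O(\sigma_m^2\sigma_{m'}^2D^{m+m'-s})=O(D^{2-s})=O(1/D).$$

By Cauchy–Schwarz, all cross terms are $o(1)\|v\|^2$ w.h.p., uniformly in $v$. Hence

$$S^2\ge\|\nabla f_{m_0}\cdot v\|^2-o(1)\|v\|^2\ge\|v\|^2/C.$$

The last step is the finite case applied to $f_{m_0}$, for which $k<m_0-1$. So we may take $v'=v$. ∎

## C The Exact Variance

### C.1 Forest polynomials

A *labeled forest* $\tau$ has roots labeled $1$ and $2$, and distinct labels from $\{3,\dots,D\}$ on its other nodes. The order of children is forgotten. The *block* of an internal node consists of its own label and those of its children. Let $T_\tau$ be the product of the coefficients $T_\alpha$ indexed by the blocks, and let $z_\tau$ be the product of the coordinates indexed by the leaves. For finitely supported $\varphi$ and $b$, define

$$Z_\varphi=\sum_\tau\varphi(\tau)T_\tau z_\tau,\qquad Z_b=\sum_{\tau,\ell}b(\tau,\ell)T_\tau(\partial_\ell z_\tau)e_\ell.$$

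A forest $t$ contributes to $Z_\varphi$ in Hermite degree $|t|$, and to $Z_b$ in degree $|t|-1$. We have exactly $\delta Z_b=Z_{\delta b}$. Also $\nabla Z_\varphi=Z_b$ for $b(t,\ell)=\varphi(t)$.

The blocks determine $\tau$, so the $T_\tau$ are orthogonal. A plane forest whose internal nodes have $n_x$ children accounts for at most $\prod_xD^{n_x}/n_x!$ labeled forests. Since $\sigma_{n+1}^2\le c_{n+1}n!/D^n$, it follows that

$$\|Z_\varphi\|_*\le\|\varphi\|,\qquad\|Z_b\|_*\le\|b\|.\tag{10}$$

Giving a leaf $m-1$ children multiplies the weight of a forest by $c_m$. The adjoint of $M$ is therefore

$$(M^\dagger\varphi)(t,\ell)=\sum_mc_m\,\varphi(t+_m\ell)+\varphi(t-x),$$

where the last term is present only if $\ell$ is a child of a twig $x$. Write $M=\sum_mM_m$, where $M_m$ adds or deletes $m-1$ children.

**Lemma 10.** *For fixed $m$ and finitely supported $b$ and $\varphi$, the following hold up to errors of $\|\cdot\|_*$-norm $O(D^{-1/2})$:*

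$$\text{(i)}\quad\nabla f_m\cdot Z_b\approx Z_{M_mb},\qquad\qquad\text{(ii)}\quad Z_\varphi\nabla f_m-Z_\varphi\diamond\nabla f_m\approx Z_{M_m^\dagger\varphi}.$$

*Proof.* Put $n=m-1$ and substitute $\partial_if_m=\sum_{|\alpha|=n}T_{i,\alpha}\mathrm{He}_\alpha/\alpha!$, where $(i,\alpha)$ is read as a multiset of labels. If $(i,\alpha)$ is a block of $\tau$, split

$$T_{i,\alpha}^2=\sigma_m^2+(T_{i,\alpha}^2-\sigma_m^2).$$

Expand the dependence on $z$ in Hermite polynomials. Group the terms by the shape of $\tau$, the pattern of equal labels, and the choices made in these expansions. There are $O(1)$ groups.

Fix a group. Let $N$ be the number of non-root nodes of $\tau$, and let $\nu$ be the number of distinct labels in $(i,\alpha)$ that are not in $\tau$. The group is a sum over $N+\nu$ distinct labels. Each summand is a multiple of a product of Hermite polynomials in the independent variables $(T,z)$, times $e_i$ in case (ii). It has mean square $O(D^{-N-n})$.

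Suppose that $h$ of the labels no longer occur in the summand. Summing over them gives a factor of at most $D^h$. Each of the $O(D^{N+\nu-h})$ remaining terms is orthogonal to all but $O(1)$ of the others. The group therefore has mean square

$$O(D^{\nu+h-n}).$$

We always have $\nu\le n$. In (i) this is because $i$ is the marked leaf. In (ii), $\alpha$ must contain a leaf of $\tau$, since otherwise the ordinary and Wick products agree.

Labels can disappear only in the $\sigma_m^2$ terms. There $\nu=0$, and only leaves in the repeated block can disappear, so $h\le n$. Thus every group has mean square $O(1/D)$ unless $\nu=n$ or $h=n$. Four cases survive.

- *Case (i), $\nu=n$.* The marked leaf receives $n$ new children. This gives the first term of $M_mb$.
- *Case (i), $h=n$.* The marked leaf is a child of a twig $x$, and $\alpha$ consists of $x$ and its other children. Each squared coordinate is replaced by $1$, which leaves the term of $\tau-x$. Summing over the vanished labels gives $n\binom{D-O(1)}{n}\sigma_m^2=nc_m+O(1/D)$. This is the second term of $M_mb$.
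- *Case (ii), $h=n$.* Here $i$ is a twig and $\alpha$ consists of its children. Summing over them gives $c_m+O(1/D)$, with $i$ as the marked leaf. This is the first term of $M_m^\dagger\varphi$.
- *Case (ii), $\nu=n$.* Here $\alpha$ contains one leaf $x$, and all other labels in $(i,\alpha)$ are new and distinct. Since $z_x^2-\mathrm{He}_2(z_x)=1$, the leaf $x$ becomes a twig with marked child $i$. This is the second term of $M_m^\dagger\varphi$. ∎

For $P=\infty$ we also need a bound that is uniform in $m$.

**Lemma 11.** *If $m>k+1$ and $v$ is a field of degree at most $k$ that is independent of $f_m$, then $\|\nabla f_m\cdot v\|_*^2\le Cm^{2k}c_m\|v\|_*^2$, where $C$ depends only on $k$.*

*Proof.* Consider $A_{m,r}v_j$ with $r\le j\le k$. The Wick product $H_a\otimes H_{a'}\to H_{a+a'}$ has squared norm at most $\binom{a+a'}{a'}$, which is at most $Cm^k$ here. Next, $\mathbb E_f\langle\partial_I\partial_if_m,\partial_{I'}\partial_{i'}f_m\rangle$ vanishes unless $(i',I')$ is a permutation of $(i,I)$, and is then at most $m^rc_m$. Hence

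$$\Big\|\sum_{i,I}\partial_I\partial_if_m\otimes\partial_I(v_j)_i\Big\|_*^2\le Cm^rc_m\|v\|_*^2.$$

Summing over $r$ and $j$ gives the claim. ∎

### C.2 Proof of Theorem 4

The objective in Eqn. 8 is a finite, nonnegative quadratic in finitely many unknowns. Let $b$ be a minimizer. Write $Mb=\varphi+\varphi'$, where $\varphi$ is the part supported on $|t|>k-p+1$. Then $\|\varphi\|^2=\Lambda_k$.

Fix $R\ge\max(k+1,p)$, and let $\varphi_R$ be the restriction of $\varphi$ to forests in which every node has fewer than $R$ children. Then

$$\sum_{m\le R}M_mb=\varphi_R+\varphi'.$$

Below, $\varepsilon$ denotes any nonnegative random quantity with $\lim_{R\to\infty}\limsup_{D\to\infty}\mathbb E_f\varepsilon^2=0$.

**Upper bound.** Let $u=Z_{b'}$ with $b'(t,\ell)=\varphi'(t)/|t|$. Then $\delta u=Z_{\varphi'}$, and either $u=0$ or $\deg u\le k-p$. The field

$$v=Z_b-W[u]$$

solves Eqn. 2, has degree at most $k$, and depends only on the $f_m$ with $m\le k+1$.

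Apply Lemma 10(i) and Lemma 2 to $\sum_{m\le R}f_m$. The hypothesis of Lemma 2 holds by Lemma 10(i) and Eqn. 10. The remaining $f_m$ are independent and centered, so by Lemma 11 they contribute at most $C\sum_{m>R}m^{2k}c_m$ in mean square. Hence $\|\nabla f\cdot v-Z_{\varphi_R}\|\le\varepsilon$, and

$$\sqrt{V_k}\le\|Z_{\varphi_R}\|+\varepsilon.\tag{11}$$

If $k\ge p+P-1$, the function equal to $1/2$ on $\circ$ and zero elsewhere shows that $\Lambda_k=0$. Then $\varphi=0$, and Eqn. 11 completes the proof. Assume from now on that $k\le p+P-2$.

**Lower bound.** By optimality, $M^\dagger\varphi$ is orthogonal to every $\tilde b$ that is supported on $|t|\le k+1$ and has $\delta\tilde b=0$. On these forests, $(M^\dagger\varphi)(t,\ell)$ therefore does not depend on $\ell$. Call its value $\psi(t)$, and set $\psi=0$ on larger forests. Then

$$\Lambda_k=\langle\varphi,Mb\rangle=\langle\psi,\delta b\rangle=\psi(\circ).$$

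Let $\Pi_k$ be the projection onto polynomials of degree at most $k$. Every component of $Z_{\varphi_R}\diamond\nabla f_m$ has degree at least $(k-p+2)+(p-1)>k$, so $\Pi_k$ annihilates it. Only finitely many $m$ contribute to $\Pi_k(Z_{\varphi_R}\nabla f)$. Moreover, $M^\dagger\varphi_R\to M^\dagger\varphi$ on the finite set $|t|\le k+1$ as $R\to\infty$. Lemma 10(ii) and Eqn. 10 thus give

$$\|\Pi_k(Z_{\varphi_R}\nabla f)-\nabla Z_\psi\|\le\varepsilon.$$

By Proposition 3, w.h.p. $V_k$ is attained by a field $v$ with $\|v\|\le C\sqrt{V_k}$. For this field,

$$\langle\nabla Z_\psi,v\rangle=\langle Z_\psi,z_1z_2\rangle=\psi(\circ)=\Lambda_k.$$

Since $Z_{\varphi_R}$ has mean zero under $q$, Cauchy–Schwarz gives

$$\|Z_{\varphi_R}\|\sqrt{V_k}\ \ge\ \langle Z_{\varphi_R},\nabla f\cdot v\rangle\ \ge\ \Lambda_k-\varepsilon\sqrt{V_k}.\tag{12}$$

**Convergence.** Put $Y=\|Z_{\varphi_R}\|+\varepsilon$, using the larger of the errors in Eqns. 11 and 12. Then $V_k\le Y^2$ always, and $Y^2V_k\ge\Lambda_k^2$ w.h.p.

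On the latter event, $Y^2\ge\Lambda_k$ and $|V_k-\Lambda_k|\le Y^2-\Lambda_k$. Off that event, $|V_k-\Lambda_k|\le Y^2+\Lambda_k$. Consequently

$$\mathbb E_f|V_k-\Lambda_k|\le\mathbb E_fY^2-\Lambda_k+o(1).$$

By Eqn. 10, $\|Z_{\varphi_R}\|_*^2\le\Lambda_k$. Letting $D\to\infty$ and then $R\to\infty$ completes the proof. ∎

### C.3 Proof of Corollary 6

Take $p=P=3$. By Theorem 4 and Corollary 5, for large $D$ the cubic $f$ satisfies both variance inequalities strictly w.h.p. Fix such an $f$ for which Lemma 9 also holds with $k=2$.

For $j\le2$, the matrix $\omega$ in Lemma 9 is zero, because a constant matrix with $\delta\omega=0$ vanishes. Considering top-degree components shows that $w\mapsto\nabla f\cdot w$ is injective on null fields of degree at most 2. The least-squares problems defining $V_2$ thus have positive definite Gram matrices. It follows that each $V_2$ is continuous at $f$ in the Sobolev space $W^{1,4}(q)$. Each $V_{\rm RT}$ is also continuous, and each $V_5$ is upper semicontinuous as an infimum of continuous functions.

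Smooth compactly supported functions are dense in $W^{1,4}(q)$. They remain dense after imposing the finitely many continuous linear constraints of orthogonality to $H_1\oplus H_2$. Choose such a function $\tilde f$ close enough to $f$ that both inequalities still hold, and put

$$\pi(z)\propto\exp\big(-|z|^2/2+s\tilde f(z)\big).$$

For small $s>0$ the Hessian bounds hold. The test function is $s\tilde f$ plus a constant, so it has the same variance ratios as $\tilde f$. It is orthogonal to all the scores, so $q$ is a stationary point of the ELBO. The ELBO is concave in $(\mu,L)$ because $\pi$ is log-concave, and hence $q$ is a maximizer. ∎
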